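\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm,nohead]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\C}{\mathcal C}

\begin{document}
\title{Frank--Wolfe complexity for piecewise star-convex DC functions:\\
a short proof and a necessary correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the $\mathcal O(1/k)$ bounds on the function values and on the
Frank--Wolfe gap stated by D\'iaz Mill\'an, Ferreira and Ugon for piecewise
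star-convex difference-of-convex objectives. We show that both bounds are
false if the subgradient of the nonsmooth component is chosen arbitrarily.
We then give a short proof of both bounds for admissible subgradients. Such
subgradients exist at every feasible point, and they include all those for
which the original argument is valid. The proof consists of one descent
inequality and two telescoping sums. It uses no accumulation points, no
Clarke calculus and no auxiliary lemma on recurrences, and it halves the
constant in the bound on the gap.
\end{abstract}

\section{Introduction}

A constrained difference-of-convex (DC) problem asks for the minimum of
$f=g-h$ over a set $\C\subset\R^n$, with $g$ and $h$ convex. In this paper
$\C$ is compact and convex, $\nabla g$ is Lipschitz continuous, and $h$ may
be nonsmooth. When linear functions are cheap to minimize over $\C$, it is
natural to linearize both components and take a Frank--Wolfe step.

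The Frank--Wolfe method and its $\mathcal O(1/k)$ rate for smooth convex
objectives go back to \cite{FW,LP}; for the matching rate of the gap see
\cite{Jaggi}. Without convexity the general guarantee is
$\mathcal O(1/\sqrt k)$, see \cite{Lacoste} and, for DC objectives,
\cite{KW}. The convex rate is recovered for smooth functions that are
star-convex in the sense of \cite{NP}, see \cite{DFUstar}, and also for
smooth quasar-convex functions, see \cite{KS,MR}. D\'iaz Mill\'an, Ferreira
and Ugon \cite{DFU} introduced piecewise star-convexity to reach nonsmooth
DC objectives. Their main result, \cite[Theorem~5.5]{DFU}, asserts
$\mathcal O(1/k)$ bounds for the values and for the gap after finitely many
iterations. Their argument, the only one we know of, has four stages. It
shows that accumulation points are Clarke stationary, deduces that they
minimize $f$ on their cells, excludes the cells with a larger minimum, and
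invokes the recurrence lemma \cite[Lemma~13.13]{Beck}.

The purpose of this paper is to give a simpler proof. We must first point
out that \emph{the theorem is false as printed}, where any
$u^k\in\partial h(x^k)$ may be used at the iterate $x^k$. Its bound on the
values fails in the plane (Example~\ref{ex:disc}), and its bound on the gap
fails even for a star-convex function (Example~\ref{ex:gap}). The error is a
first-order inequality, \cite[Proposition~4.9]{DFU}, which is claimed for
all subgradients but in general holds only for some. We therefore restrict
the choice of $u^k$ to \emph{admissible} subgradients, and this is the only
hypothesis we add. We prove that admissible subgradients always exist, that
the restriction is void wherever $h$ is differentiable, and that for
polyhedral $h$ the gradient of any active piece is admissible. Every
subgradient satisfying the inequality used in \cite{DFU} is admissible as
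well. With this correction, Theorem~\ref{th:main} gives both bounds for the
same class of functions and the same stepsize rule, with a better constant
for the gap.

The simplification is to work with the finitely many cell minima instead of
the limit points of the iterates. Among the cell minima that occur
infinitely often along the run we take the largest, and this one choice
replaces the first three stages above. Two telescoping sums replace the
fourth. These sums are classical devices. Passing to reciprocals is the
argument of \cite[Ch.~2, Lemma~6]{Polyak}, which \cite{DFUstar} applies to
Armijo steps. Summing over the later iterations to bound a stationarity
measure appears in \cite{Jaggi,Nesterov} and recently in \cite{Zhao}. It is
also well known that the choice of subgradients affects the kind of
stationarity a DC method attains, see \cite{Oliveira,PRA}.

Section~\ref{sec:prelim} lists the results we quote, and
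Section~\ref{sec:problem} fixes the problem. Section~\ref{sec:star} treats
piecewise star-convexity and admissible subgradients. Section~\ref{sec:fw}
recalls the algorithm; the complexity theorem is proved in
Section~\ref{sec:complexity}, and the counterexamples, on which the proof
does not depend, follow in Section~\ref{sec:counter}.
Section~\ref{sec:concl} closes the paper.

\section{Preliminaries}\label{sec:prelim}

We write $\N=\{0,1,\dots\}$, $\|\cdot\|$ for the Euclidean norm,
$\partial h$ for the convex subdifferential, and
$h'(x;d):=\lim_{\lambda\downarrow0}(h(x+\lambda d)-h(x))/\lambda$. The
complexity analysis uses two textbook facts.

\begin{proposition}[{\cite[Proposition~A.24]{Bertsekas}}]\label{pr:descent}
If $\nabla g$ is $L$-Lipschitz continuous on a convex set $\C$, then
$g(y)\le g(x)+\nabla g(x)^\top(y-x)+\frac L2\|y-x\|^2$ for all $x,y\in\C$.
\end{proposition}

\begin{proposition}[{\cite[Theorem~23.4]{Rockafellar}}]\label{pr:max}
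If $h:\R^n\to\R$ is convex, then $\partial h(x)$ is nonempty and compact,
and $h'(x;d)=\max_{u\in\partial h(x)}u^\top d$ for all $x,d\in\R^n$.
\end{proposition}

The next result is needed only for Example~\ref{ex:gap}. It is Assouad's
embedding theorem for the metric $|s-t|^{1/2}$ on $[0,1]$, after a
translation and a scaling.

\begin{proposition}[\cite{Assouad}]\label{pr:assouad}
There are $d\ge1$, $c>0$ and $\gamma:[0,1]\to\R^d$ with $\gamma(0)=0$ and
$c|s-t|\le\|\gamma(s)-\gamma(t)\|^2\le\frac14|s-t|$ for all $s,t\in[0,1]$.
\end{proposition}

\section{The DC optimization problem}\label{sec:problem}

As in \cite{DFU}, the problem under study is
\[
\min_{x\in\C}\ f(x):=g(x)-h(x),
\]
and the following assumption is in force throughout.
\begin{itemize}
\item[\bf(A)] The set $\C\subset\R^n$ is nonempty, compact and convex. The
functions $g,h:\R^n\to\R$ are convex, $g$ is continuously differentiable,
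and $\nabla g$ is $L$-Lipschitz continuous on $\C$.
\end{itemize}
Subtracting the subgradient inequality for $h$ from the inequality of
Proposition~\ref{pr:descent} gives
\begin{equation}\label{eq:upper}
f(y)\le f(x)+(\nabla g(x)-u)^\top(y-x)+\tfrac L2\|y-x\|^2,
\qquad x,y\in\C,\quad u\in\partial h(x).
\end{equation}
The \emph{Frank--Wolfe gap} at $x\in\C$ is the least value of the linear
term,
\[
\omega(x,u):=\min_{p\in\C}\,(\nabla g(x)-u)^\top(p-x)\le0 .
\]
It is a continuous function of $(x,u)$ because $\C$ is compact.

\section{Piecewise star-convexity and admissible subgradients}\label{sec:star}

This section relates the gap to the cell minima. We start from
\cite[Definition~4.3]{DFU} in the finite case, which is the setting of
\cite[Theorem~5.5]{DFU}. As in the examples of that paper, cells are allowed
to overlap.

\begin{definition}\label{def:psc}
Let $\C=\C_1\cup\dots\cup\C_m$, where the \emph{cells} $\C_i$ are nonempty
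and convex. The function $f$ is \emph{piecewise star-convex} for these cells
if it attains its minimum $f_i^*$ on each $\C_i$ and, for every $i$ and
$x\in\C_i$, some minimizer $x^*$ of $f$ on $\C_i$ satisfies
\begin{equation}\label{eq:star}
f(x+\lambda(x^*-x))\le f(x)-\lambda\bigl(f(x)-f_i^*\bigr),
\qquad\lambda\in[0,1].
\end{equation}
We call such a point $x^*$ a \emph{center} for $x$.
\end{definition}

\begin{definition}\label{def:adm}
A subgradient $u\in\partial h(x)$ is \emph{admissible} at $x\in\C$ if, for
some $i\in\{1,\dots,m\}$,
\begin{equation}\label{eq:adm}
0\le f(x)-f_i^*\le|\omega(x,u)|.
\end{equation}
\end{definition}

We now show that admissible subgradients exist and how to find them. Rules
(ii) and (iii) require no knowledge of the cells.

\begin{proposition}\label{pr:adm}
Let $f$ be piecewise star-convex and $x\in\C$. A subgradient
$u\in\partial h(x)$ is admissible in each of the following cases:
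\begin{itemize}
\item[(i)] $u^\top(x^*-x)=h'(x;x^*-x)$ for some center $x^*$ for $x$;
\item[(ii)] $u$ maximizes $|\omega(x,\cdot)|$ over $\partial h(x)$, which is
automatic if $h$ is differentiable at $x$;
\item[(iii)] $u=\lim_j\nabla h(y^j)$, where $y^j\in\C$ are points of
differentiability of $h$ and $y^j\to x$.
\end{itemize}
Subgradients as in {\rm(i)} and as in {\rm(ii)} exist at every $x\in\C$.
\end{proposition}

\begin{proof}
Existence follows from Proposition~\ref{pr:max}. In case (i), subtract
$f(x)$ in \eqref{eq:star}, divide by $\lambda$ and let $\lambda\downarrow0$
to obtain
\[
\omega(x,u)\le(\nabla g(x)-u)^\top(x^*-x)=f'(x;x^*-x)\le f_i^*-f(x)\le0,
\]
which gives \eqref{eq:adm}. Case (ii) follows by comparison with a
subgradient as in (i). In case (iii), each $\nabla h(y^j)$ is admissible by
(ii), one index $i$ serves for infinitely many $j$, and \eqref{eq:adm}
passes to the limit.
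\end{proof}

\begin{remark}\label{rk:error}
In \cite[Proposition~4.9]{DFU} the inequality
$(\nabla g(x)-u)^\top(x^*-x)\le f_i^*-f(x)$ is claimed for every
$u\in\partial h(x)$, and the proof of \cite[Theorem~5.5]{DFU} applies it to
all late iterates. It implies \eqref{eq:adm}, so Theorem~\ref{th:main} below
covers every run for which that step is correct. The claim for every $u$
comes from reading the limit above as Clarke's directional derivative. The
latter is the \emph{maximum} of $(\nabla g(x)-u)^\top(x^*-x)$ over
$u\in\partial h(x)$, whereas $f'(x;x^*-x)$ is the \emph{minimum}.
\end{remark}

The following class contains the objectives of
\cite[Examples~3.2, 4.5 and~4.6]{DFU}.

\begin{example}\label{ex:poly}
Let $h=\max\{h_1,\dots,h_q\}$ with each $h_j$ affine. For a nonempty
$J\subset\{1,\dots,q\}$ put
$\C_J:=\{y\in\C: h_j(y)=h(y)\text{ for all }j\in J\}$. This set is compact
and convex, and $f$ is convex on it. Let $x\in\C_J$ and let $u$ be a convex
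combination of the vectors $\nabla h_j$, $j\in J$. Then
$h(y)=h(x)+u^\top(y-x)$ on $\C_J$, so Proposition~\ref{pr:adm}(i) applies
whenever $\C_J$ is a cell. Thus, if the cells are the nonempty sets
$\C_{\{j\}}$, the gradient of any active piece is admissible. If all
nonempty sets $\C_J$ are taken as cells, then \emph{every} subgradient is
admissible, because $\partial h(x)$ is the convex hull of the active
gradients.
\end{example}

\section{Frank--Wolfe algorithm}\label{sec:fw}

We restate \cite[Algorithm~1]{DFU}, whose backtracking rule follows
\cite{BPS,Pedregosa}.

\medskip\hrule
\begin{algorithm}\label{alg}
{\bf Adaptive Frank--Wolfe method for $f=g-h$}
\begin{description}
\item[Step 0.] Choose $x^0\in\C$ and $L_0>0$, and put $k=0$.
\item[Step 1.] Choose $u^k\in\partial h(x^k)$ and
$p^k\in\argmin_{p\in\C}(\nabla g(x^k)-u^k)^\top p$. Put
$\omega_k:=\omega(x^k,u^k)$, and stop if $\omega_k=0$.
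\item[Step 2.] Let $j$ be the least element of $\N$ with $2^jL_k\ge2L_0$.
\item[Step 3.] For
$\lambda=\min\bigl\{1,\,|\omega_k|/(2^jL_k\|p^k-x^k\|^2)\bigr\}$, test whether
\begin{equation}\label{eq:test}
f(x^k+\lambda(p^k-x^k))\le
f(x^k)-\lambda|\omega_k|+\tfrac12\,2^jL_k\|p^k-x^k\|^2\lambda^2 .
\end{equation}
If the test fails, increase $j$ by one and repeat this step.
\item[Step 4.] Put $x^{k+1}:=x^k+\lambda(p^k-x^k)$ and
$L_{k+1}:=2^{j-1}L_k$. Increase $k$ by one and return to Step~1.
\end{description}
\end{algorithm}
\hrule\medskip

If the method stops and $u^k$ is admissible, then $f(x^k)$ equals a cell
minimum by \eqref{eq:adm}. As in \cite{DFU}, we consider from now on runs
that do not stop, so that $\omega_k<0$ for all $k$. Set
\[
\alpha:=2(L+L_0)\diam(\C)^2 .
\]
We need only one property of the stepsize rule.

\begin{proposition}\label{pr:model}
The test \eqref{eq:test} succeeds whenever $2^jL_k\ge L$, so
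Algorithm~\ref{alg} is well defined. Moreover,
\begin{equation}\label{eq:model}
f(x^{k+1})\le f(x^k)-\lambda|\omega_k|+\tfrac\alpha2\lambda^2,
\qquad\lambda\in[0,1],\quad k\in\N .
\end{equation}
\end{proposition}

\begin{proof}
The first claim follows from \eqref{eq:upper}. Let $j$ be the index accepted
at iteration $k$. If $j=0$, then $L_{k+1}<L_k$. Otherwise $j-1$ was either
rejected in Step~3, and then $L_{k+1}<L$, or skipped in Step~2, and then
$L_{k+1}<2L_0$. In the last case $L_{k+1}\le L_0$, because $L_{k+1}/L_0$ is
an integer power of $2$. By induction $L_{k+1}\le L+L_0$, whence
$2^jL_k\|p^k-x^k\|^2\le\alpha$. Since the accepted stepsize minimizes the
right-hand side of \eqref{eq:test} over $[0,1]$, we obtain \eqref{eq:model}.
\end{proof}

\subsection{Iteration-complexity analysis}\label{sec:complexity}

We can now prove the main theorem. The bounds stated in
\cite[Theorem~5.5]{DFU} have $k-N+1$ in place of $k-N+4$ in (i), and $16$ in
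place of $8$ in (ii), so they follow from those below.

\begin{theorem}\label{th:main}
Let $f$ be piecewise star-convex for the cells $\C_1,\dots,\C_m$, and let
$\{x^k\}_{k\in\N}$ be generated by Algorithm~\ref{alg}. Suppose that $u^k$
is admissible for all large $k$, as it is under any of the rules of
Proposition~\ref{pr:adm}. Then there are $i_*\in\{1,\dots,m\}$ and $N\in\N$
such that
\begin{itemize}
\item[(i)] $\displaystyle 0<f(x^k)-f_{i_*}^*\le
\frac{4(L+L_0)\diam(\C)^2}{k-N+4}$\quad for all $k\ge N$;
\item[(ii)] $\displaystyle
\min_{\lfloor(k-N+1)/2\rfloor+N+1\le\ell\le k}|\omega_\ell|\le
\frac{8(L+L_0)\diam(\C)^2}{k-N-1}$\quad for all $k\ge N+2$.
\end{itemize}
\end{theorem}

\begin{proof}
For each large $k$ choose $i_k$ with $0\le f(x^k)-f_{i_k}^*\le|\omega_k|$.
Among the indices that occur infinitely often, let $i_*$ be one with the
largest $f_i^*$, and put $a_k:=f(x^k)-f_{i_*}^*$. As there are finitely many
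indices, there is $N\ge1$ with $f_{i_k}^*\le f_{i_*}^*$ for all $k\ge N-1$.
The sequence $\{a_k\}$ is strictly decreasing, by \eqref{eq:model} with
small $\lambda>0$, and it is nonnegative at the infinitely many $k$ with
$i_k=i_*$. Therefore
\begin{equation}\label{eq:key}
0<a_k\le|\omega_k|,\qquad k\ge N-1 .
\end{equation}

With $\lambda=1$, inequality \eqref{eq:model} reads
$a_{k+1}+|\omega_k|\le a_k+\alpha/2$. For $k=N-1$ this and \eqref{eq:key}
give $a_N\le\alpha/2$, and for $k\ge N$ it then gives
$|\omega_k|\le\alpha$. Hence we may take $\lambda=|\omega_k|/\alpha$ in
\eqref{eq:model}. Together with \eqref{eq:key}, this yields
\begin{equation}\label{eq:chain}
a_ka_{k+1}\le\omega_k^2\le2\alpha\,(a_k-a_{k+1}),\qquad k\ge N .
\end{equation}

The outer terms of \eqref{eq:chain} show that $2\alpha/a_k$ increases by at
least $1$ at each step. Since $2\alpha/a_N\ge4$, we get
$2\alpha/a_k\ge k-N+4$, which is (i).

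For (ii), let $s:=\lfloor(k-N+1)/2\rfloor+N+1$ and $r:=(k-N-1)/2>0$. Both
$k-s+1$ and $s-N+4$ are at least $r$. Summing the second inequality of
\eqref{eq:chain} and using (i), we find
\[
r\min_{s\le\ell\le k}\omega_\ell^2\le\sum_{\ell=s}^k\omega_\ell^2
\le2\alpha\,a_s\le\frac{4\alpha^2}{r}.
\]
Thus $\min_{s\le\ell\le k}|\omega_\ell|\le2\alpha/r$, which is (ii).
\end{proof}

\begin{remark}
Any $N\ge1$ for which \eqref{eq:key} holds can be used. In particular, one
may take $N=1$ if all cell minima are equal and every $u^k$ is admissible.
\end{remark}

\begin{remark}
For polyhedral $h$, Example~\ref{ex:poly} shows that the theorem applies to
\emph{arbitrary} subgradients once the sets $\C_J$ are taken as cells. Item
(ii) does not mention the cells, so in this case it holds for every run.
\end{remark}

\subsection{Counterexamples for arbitrary subgradients}\label{sec:counter}

It remains to show that admissibility cannot be dropped from either item of
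Theorem~\ref{th:main}, whatever the constants. The first example refutes
item (i) of \cite[Theorem~5.5]{DFU}.

\begin{example}\label{ex:disc}
Let $\C$ be the closed unit disc in $\R^2$, $g(x)=\frac12\|x\|^2$ and
$h(x)=|x_2|$. Take the cells $\C\cap\{x_2\ge0\}$ and $\C\cap\{x_2<0\}$, or
their closures. On each of them $f$ is convex, with minimum $-\frac12$
attained at $(0,1)$ and $(0,-1)$, respectively. Let $L=L_0=1$ and
$x^0=(1,0)$.

Suppose that $x^k=(t,0)$ with $t>0$ and that $L_k=1$, and choose
$u^k=0\in\partial h(x^k)$. Then $p^k=(-1,0)$ and $|\omega_k|=t(1+t)$. The
first trial has $2^jL_k=2\ge L$ and is accepted, with
$\lambda=t/(2(1+t))$. Hence $x^{k+1}=(t/2,0)$ and $L_{k+1}=1$. It follows
that $x^k=(2^{-k},0)$, and so
\[
f(x^k)-f_i^*>\tfrac12\qquad\text{for all }k\text{ and both cells.}
\]
The limit $(0,0)$ is Clarke stationary and minimizes $f$ on neither cell, so
\cite[Corollary~4.10]{DFU} fails too.
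\end{example}

The second example refutes item (ii) of \cite[Theorem~5.5]{DFU}. The
iterates are placed on a fractal curve, an idea that goes back to Whitney
\cite{Whitney} and was used for the subgradient method in \cite{Rios}.

\begin{example}\label{ex:gap}
\emph{The trajectory.} Take $d,c,\gamma$ from Proposition~\ref{pr:assouad},
and put
\[
t_k:=(k+1)^{-1/2},\qquad y^k:=\gamma(t_k),\qquad
\delta_k:=\|y^{k+1}-y^k\|>0 .
\]
Since $\|y^k\|\le\frac12$ for all $k$, we can write
$y^{k+1}=y^k+\theta_k(q^k-y^k)$ with $\|q^k\|=1$ and $\theta_k\in(0,1)$.
Define
\[
v^k:=-\frac{\theta_k\|q^k-y^k\|^2}{(q^k)^\top(q^k-y^k)}\,q^k .
\]
The numerator equals $\delta_k\|q^k-y^k\|\le\frac32\delta_k$ and the
denominator is at least $\frac12$, so $\|v^k\|\le3\delta_k$. With $L:=4/c$,
define $\varphi_k$, $w^k$ and $e_k$ by
\[
\varphi_k(y):=t_k+(v^k)^\top(y-y^k)+\tfrac L2\|y-y^k\|^2
=\tfrac L2\|y\|^2+(w^k)^\top y+e_k .
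\]
The sequences $\{w^k\}$ and $\{e_k\}$ are bounded. For $\ell\ne k$ we have
$4\delta_k^2\le t_k-t_{k+1}\le|t_\ell-t_k|$, because $\{t_k\}$ is decreasing
and convex. Hence $|(v^k)^\top(y^\ell-y^k)|\le\frac34|t_\ell-t_k|$, and
\begin{equation}\label{eq:interp}
\varphi_k(y^\ell)\ge t_k-\tfrac34|t_\ell-t_k|+2|t_\ell-t_k|
\ge t_\ell=\varphi_\ell(y^\ell).
\end{equation}

\emph{The problem.} Let $K:=1+\sup_k(\|w^k\|+|e_k|)$ and
$\C:=\{(y,z)\in\R^d\times\R:\|y\|\le z\le1\}$, and set
\[
g(y,z):=\tfrac L2\|y\|^2,\qquad
h(y,z):=\sup_k\bigl\{-(w^k)^\top y-(e_k+K)\min\{z,1\}\bigr\}.
\]
The function $h$ is finite, and it is convex because $e_k+K>0$. Thus
{\bf(A)} holds. For $x=(y,z)\in\C$ and $\tau\in[0,1]$ we have $-h(x)\ge z$
and $h(\tau x)=\tau h(x)$. Consequently the origin is the only minimizer of
$f$ on $\C$, $f(0)=0$, and $f(\tau x)\le\tau f(x)$. So $f$ is star-convex,
and Definition~\ref{def:psc} holds with the single cell $\C$.

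\emph{The run.} Put $x^k:=(y^k,1)$ and $u^k:=(-w^k,0)$. By
\eqref{eq:interp}, the supremum defining $h(x^k)$ is attained at the index
$k$, and $f(x^k)=K+t_k$. The affine function $-(w^k)^\top y-(e_k+K)$ lies
below $h$ and agrees with it at $x^k$, so $u^k\in\partial h(x^k)$.

Let $L_0=\frac12$, and suppose that Algorithm~\ref{alg} is at $x^k$ with
$L_k=\frac12$ and chooses $u^k$. Since $\nabla g(x^k)-u^k=(v^k,0)$, we get
$p^k=(q^k,1)$ and $|\omega_k|=\theta_k\|q^k-y^k\|^2$. The first trial has
$2^jL_k=1$ and $\lambda=\theta_k$, so the trial point is $x^{k+1}$. The test
\eqref{eq:test} reads $t_{k+1}\le t_k-\delta_k^2/2$, which is true, and then
$L_{k+1}=\frac12$. By induction $\{x^k\}$ is a run of the algorithm. Along it,
\[
|\omega_k|=\delta_k\|q^k-y^k\|\ge\tfrac12\sqrt{c\,(t_k-t_{k+1})}
\ge\sqrt{c/8}\,(k+2)^{-3/4}.
\]
Hence $k\min_{\ell\le k}|\omega_\ell|\to\infty$, and no $\mathcal O(1/k)$
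bound on the gap holds.
\end{example}

\section{Conclusions}\label{sec:concl}

The $\mathcal O(1/k)$ bounds of \cite{DFU} fail for arbitrary subgradients
and hold for admissible ones, which are available for every piecewise
star-convex DC objective. Once the largest recurring cell minimum is taken
as the reference value, both bounds follow from the single chain
\eqref{eq:chain}. The stepsize enters only through \eqref{eq:model}, so the
same proof covers exact line search. Like \cite{DFU}, we give no bound on
$N$ when the cell minima differ, and estimating it is a natural next step.

\end{document}
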